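# The Exact Operator-Norm Rate of Oja's Algorithm for Streaming $r$-PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the operator-norm error of Oja's algorithm under sub-Gaussian data, for every rank and every covariance spectrum with an eigengap. For a step size $\eta$ below an explicit threshold, the error after burn-in is at most of order $\sqrt{\eta\mathsf V}+\eta\mathsf B$. Here $\mathsf V$ is a gap-weighted sum of eigenvalues and $\mathsf B$ is a bias coefficient. For each spectrum we construct a distribution that attains this order, so the upper and lower bounds differ only by a constant. Earlier operator-norm bounds lose logarithmic factors and depend on the condition number. Our sample-size requirement is linear in the rank and polylogarithmic in the inverse failure probability. The theory also covers decreasing step sizes, with which the last iterate attains the operator-norm minimax rate of the spiked covariance model without logarithmic loss.

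## 1 Introduction

When observations are too numerous to keep, a principal subspace has to be learned as they pass. The standard tool is Oja's algorithm [14], which stores one $d\times r$ matrix. From a Haar-distributed orthonormal frame $U_0$, it computes

$$U_t=\mathrm{QR}\big(U_{t-1}+\eta_tX_tX_t^\top U_{t-1}\big).$$

We study the largest principal angle between $U_t$ and the leading eigenspace $U_*$ of $\Sigma=\mathbb EXX^\top$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$. We write $\Delta=\lambda_r-\lambda_{r+1}$ and $\lambda_{a\sim b}=\sum_{i=a}^b\lambda_i$.

**Prior convergence analyses.** For bounded data, global guarantees were proved by Jain et al. [9] when $r=1$, and by Allen-Zhu and Li [1] and Huang, Niles-Weed and Ward [8] for general $r$. Gu et al. [7] recently gave a gap-free analysis for $r=1$. For sub-Gaussian data, [11, 13, 12] obtain Frobenius-norm rates that reflect the size of the tail spectrum, and Liang [12] removes the logarithmic factor from such a rate by decreasing the steps. Pham, Rinaldo and Sarkar [15] treat general schedules and averaging, also in Frobenius norm. Passing from the Frobenius norm to the operator norm can cost a factor $\sqrt r$.

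**Tail-adaptive operator-norm bounds.** The closest result is Theorem 1 of Xu and Li [19]. Put $\kappa=\lambda_1/\Delta$, $\nu_\infty^2=\lambda_{r+1}/\lambda_1$ and $\bar\nu^2=\nu_\infty^2\vee(\lambda_{r+1\sim d}/\lambda_{1\sim r})$. For a constant step of order $\log n/(n\Delta)$, they bound the error by $\kappa\bar\nu\sqrt{r/n}\,\log n$. Their lower bound is smaller by $\sqrt{\log n}$ and assumes $\kappa\lesssim1$. Their sample size grows like $r^3\delta^{-2}$, where $\delta$ is the failure probability. This leaves open both the true order of the error and the range in which it is attained.

### 1.1 Contributions

| Reference | Data | Operator-norm error | Sufficient sample size |
|---|---|---|---|
| [8] | Noise bounded by $\mathcal M$ | $\frac{\mathcal M}{\Delta}\sqrt{\frac{\log(r\mathcal M/\delta\Delta)}n}$ | $\frac{r\mathcal M^2}{\delta^2\Delta^2}\cdot\mathrm{polylog}$ |
| [19] | Sub-Gaussian | $\kappa\bar\nu\sqrt{\frac{r\log^2n}{n}}$ | $\kappa^2r^3(1+\nu_\infty d)\frac{\log(1/\delta)}{\delta^2}\log^4n$ |
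| **Corollary 2** | Sub-Gaussian | $\kappa\bar\nu\sqrt{\frac{r+\log(1/\delta)}n}$ | $\kappa^2\big(r+\nu_\infty^2d+\log\frac n\delta\big)\log\frac{dn\lambda_r}{\delta\lambda_{r+1}}$ |

*Table 1. Guarantees from Haar initialization. The last row is a weakened form of Corollary 2, written in the parameters of [19]; see Appendix A.*

**The exact order for every spectrum.** Theorems 1 and 5 identify the worst-case error at step size $\eta$, up to constants, as

$$\sqrt{\eta\Big(\sum_{i>r}\frac{\lambda_r\lambda_i}{\lambda_r-\lambda_i}+\sum_{j\le r}\frac{\lambda_j\lambda_{r+1}}{\lambda_j-\lambda_{r+1}}\Big)}\;+\;\eta\,\frac{\lambda_{1\sim r}\sqrt{\lambda_r\lambda_{r+1}}}{\Delta}.$$

Each eigenvalue in the first term is weighted by its own gap, and this term does not grow with $\lambda_1$. Large signal eigenvalues hurt only through the second term, which is a bias.

**Global convergence from a local bound.** We show that the randomly initialized run merges exponentially fast with the run started at $U_*$. Random initialization therefore needs the same step-size condition as a warm start, up to constants.

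### 1.2 Notation

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\psi_1}$, $\|\cdot\|_{\psi_2}$ are the usual Orlicz norms [18]. Positive constants $c,C$, including those hidden in $\lesssim$, depend only on the parameters $C_\psi$ and $\varepsilon$ introduced below. In hypotheses, $c$ is sufficiently small and $C$ is sufficiently large.

## 2 Problem formulation and preliminaries

The data model is that of [19]. Coordinates need not be independent.

**Assumption 1.** The observations $X_1,\dots,X_n$ are independent and distributed as $\Sigma^{1/2}\widetilde X$. The vector $\widetilde X$ is centered and isotropic, with $\|\widetilde X\|_{\psi_2}\le C_\psi$. Moreover $\Delta>0$.

**Assumption 2.** The steps are deterministic and satisfy $0<\eta_{t+1}\le\eta_t\le\eta_{t+1}e^{\Delta\eta_{t+1}/2}$.

Constant steps are allowed. We write $S_k=\sum_{t\le k}\eta_t$.

**Spectral quantities.** For $l\le d-r$ and $j\le r$, let

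$$s_{lj}=\frac{\lambda_j\lambda_{r+l}}{\lambda_j-\lambda_{r+l}}.$$

For Gaussian data, $\eta s_{lj}/2$ is the known small-step variance of one coordinate of the error [4, 19]. The array is nonincreasing in $l$ and nondecreasing in $j$. Its largest entry, column sum and row sum are therefore

$$\mathsf V_0=s_{1r},\qquad \mathsf V_{\rm c}=\sum_ls_{lr},\qquad \mathsf V_{\rm r}=\sum_js_{1j}.$$

Define

$$\mathsf V=\mathsf V_{\rm c}+\mathsf V_{\rm r},\qquad \mathsf B=\frac{\lambda_{1\sim r}\sqrt{\lambda_r\lambda_{r+1}}}{\Delta},\qquad \mathsf K_\delta=\mathsf V+\frac{\lambda_r}{\Delta}\Big(\lambda_{1\sim r}+\lambda_r\log\frac n\delta\Big).$$

**Tangent matrices.** Let $U_\perp$ contain the remaining eigenvectors. Put $Y_t=U_*^\top X_t$ and $Z_t=U_\perp^\top X_t$. These vectors are uncorrelated, with diagonal covariances $\Lambda$ and $\Lambda_\perp$. The tangent matrix $\mathcal T_k=(U_\perp^\top U_k)(U_*^\top U_k)^{-1}$ satisfies

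$$\|\sin\Theta(U_k,U_*)\|=\|\mathcal T_k\|\big/\sqrt{1+\|\mathcal T_k\|^2}.\tag{1}$$

The *reference run* uses the same data and steps but starts at $U_*$. Its tangent matrix is $\mathcal T_k^\circ$. It is used only in the analysis.

## 3 Main results

Section 3.1 gives the upper bound, Section 3.2 the two facts behind it, and Section 3.3 the lower bound.

### 3.1 Sharp convergence

**Theorem 1 (Operator-norm convergence for every spectrum).** *Let Assumptions 1 and 2 hold, with $U_0$ Haar distributed and independent of the data. Fix $\varepsilon\in(0,1/2]$, $\delta\in(0,1/e]$ and $1\le k\le n$. Suppose*

$$\eta_1\mathsf K_\delta\le c,\tag{2}$$

*and put $\mathsf I_k=\delta^{-1}\sqrt{rd}\,e^{-(1-\varepsilon)\Delta S_k}$. Each of the following bounds holds with probability at least $1-\delta$:*

$$\|\sin\Theta(U_k,U_*)\|\lesssim\sqrt{\eta_k\big(\mathsf V+\mathsf V_0\log\tfrac1\delta\big)}+\eta_k\mathsf B+\mathsf I_k,\tag{3}$$

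$$\max_{k\le t\le n}\|\sin\Theta(U_t,U_*)\|\lesssim\sqrt{\eta_k\Big(\mathsf V+\mathsf V_0\Big(\frac{\lambda_{1\sim r}}{\lambda_r}+\log\frac n\delta\Big)\Big)}+\mathsf I_k.\tag{4}$$

**Corollary 2 (Decreasing steps).** *Under Assumption 1 and Haar initialization, let $\lambda_{r+1}>0$, $\delta\in(0,1/e]$ and $\mathsf L=\log\frac{dn\lambda_r}{\delta\lambda_{r+1}}$. Choose*

$$\eta_t^{-1}=\Delta\Big(\frac n{8\mathsf L}+\frac{(t-n/2)_+}4\Big).$$

*If $n\ge C\mathsf L\mathsf K_\delta/\Delta$, then with probability at least $1-\delta$,*

$$\|\sin\Theta(U_n,U_*)\|\lesssim\sqrt{\frac{\mathsf V+\mathsf V_0\log(1/\delta)}{n\Delta}}+\frac{\mathsf B}{n\Delta}.$$

These results have the following consequences.

- **Relation to [19].** The hypotheses of their Theorem 1 imply (2). Bound (4) then gives their conclusion, after an arbitrarily small fixed increase in their burn-in constant (Appendix A). Theorem 1 needs no lower bound on $\lambda_{r+1}$. When $\lambda_{r+1}=0$, only the geometrically decaying term $\mathsf I_k$ remains.

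- **Spiked covariance.** Let $\lambda_j=a_j^2+\sigma^2$ for $j\le r$, and let the other eigenvalues equal $\sigma^2$. If $\lambda_{1\sim r}\lesssim d\lambda_r$, Corollary 2 gives
$$\sqrt{\frac{d+\log(1/\delta)}n}\Big(\frac\sigma{a_r}+\frac{\sigma^2}{a_r^2}\Big).$$
For $r\le d/2$ and fixed $\delta$, this is the minimax rate [20].

- **Polynomial decay.** Let $\lambda_j=j^{-a}$ with fixed $a>1$, $d\ge2r$ and fixed $\delta$. Corollary 2 gives the order $r\sqrt{\log(2r)/n}+r^{a+2}/n$. The bound of [19] is $r^{2+a/2}\log n/\sqrt n$, so the gain in the leading term is polynomial in $r$.

- **Step size and sample size.** Consider the Gaussian rank-one spiked model with a fixed signal-to-noise ratio at most one, and constant steps of order $1/d$. Dey [5] shows that the algorithm fails when $\eta\mathsf V$ exceeds a constant, or when $n=o((\mathsf V/\Delta)\log d)$. Our requirements have these orders in that model.

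### 3.2 Synchronization and linearization

**Proposition 3 (Synchronization).** *Under the conditions of Theorem 1, with probability at least $1-\delta$ both tangent matrices exist and $\|\mathcal T_k-\mathcal T_k^\circ\|\lesssim\mathsf I_k$.*

To describe the reference run, let $\mu=(\lambda_r+\lambda_{r+1})/2$, $A=\Lambda-\mu I$ and $A_\perp=\mu I-\Lambda_\perp$. Set

$$P_t=\prod_{i=t+1}^k(I-\eta_iA_\perp),\qquad Q_t=\prod_{i=t+1}^k(I-\eta_iA),\qquad L_k=\sum_{t\le k}\eta_tP_tZ_tY_t^\top Q_t.\tag{5}$$

**Proposition 4 (Partial linearization).** *Under the conditions of Theorem 1, take $p\ge4r$ and $b\ge\lambda_{1\sim r}+p\lambda_r$ with $\eta_1b\lambda_r/\Delta\le c$. Let $\Pi$ be the projection of $\mathbb R^r$ onto the coordinates $J=\{j\le r:\lambda_j\le4b/p\}$. Put*

$$\mathsf R=\eta_k(\mathsf V_{\rm c}+p\mathsf V_0)\Big(\frac{\eta_kb^2}{p\Delta}+\eta_k\mathsf V_{\rm c}+e^{-p/2}\Big).$$

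*(i) With probability at least $1-\delta-Ce^{-p/4}$,*

$$\|(\mathcal T_k^\circ-L_k)\Pi\|^2\lesssim\mathsf R,\qquad\|\mathcal T_k^\circ(I-\Pi)\|^2\lesssim\mathsf R+\eta_k(\lambda_{r+1\sim d}+p\lambda_{r+1}).$$

*(ii) For $1\le x\le p$, with probability at least $1-Ce^{-x}$, we have $\|L_k\Pi\|^2\lesssim\eta_k(\mathsf V+x\mathsf V_0)$.*

### 3.3 Lower bound

**Theorem 5 (Matching lower bound).** *There are absolute constants $c_1,c_2,c_3>0$ with the following property. For every $\Sigma$ with $\lambda_r>\lambda_{r+1}>0$, there is a distribution satisfying Assumption 1, with an absolute $C_\psi$, such that Oja's algorithm with Haar initialization and constant step $\eta$ obeys*

$$\mathbb P\Big\{\|\sin\Theta(U_n,U_*)\|\ge c_1\big(\sqrt{\eta\mathsf V}+\eta\mathsf B\big)\Big\}\ge c_1$$

*whenever $\eta\mathsf K_{1/e}\le c_2$ and $\sqrt{rd}\,e^{-n\eta\Delta/2}\le c_2\sqrt{\eta\mathsf V}$. If also $\eta\mathsf B^2\le c_3\mathsf V$, the same bound holds for Gaussian data.*

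Either term can dominate. For example, if $d=3$, $r=2$ and $\lambda_2=2\lambda_3$, then $\mathsf V\asymp\lambda_2$ while $\mathsf B\asymp\lambda_1$.

## 4 Main proof ideas

We use the tangent recursion of [13, 19]. Its action on one test vector resembles a normalized least-mean-squares update, whose energy relation is classical [17]. A large signal observation dissipates this energy. We turn that fact into exponential bounds in each fixed direction, without truncating the signal coordinates.

A Gaussian test vector converts directional bounds into operator-norm bounds with no logarithm. This is a variant of the randomization used in [3, 21]. A dyadic partition then produces the row and column sums in $\mathsf V$, the quantities familiar from matrices with independent entries [10].

Contraction along a reference trajectory is a standard idea for random matrix products [2]. Here we deduce it from stability alone. The flow is a linear fractional map, so the stability of two opposite rank-one perturbations bounds its derivative.

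The variance part of the lower bound follows the Paley–Zygmund argument of [19]. Biases of order $\eta$ are familiar in constant-step stochastic approximation [6]. We realize the coefficient $\mathsf B$ by correlating $\|Y\|^2$ with the product of the two coordinates adjacent to the eigengap.

## 5 Discussion

Within the range (2) and after burn-in, Theorems 1 and 5 settle the worst-case operator-norm error of constant-step Oja's algorithm at fixed confidence. The lower bound concerns this algorithm, and for general spectra other estimators may do better. We have not shown that the confidence term in (3), or every term of $\mathsf K_\delta$, is necessary. The schedule in Corollary 2 also uses knowledge of the spectrum.

## Appendix A. Additional comparisons

The definitions give $\mathsf V\le\lambda_r(r\lambda_{r+1}+\lambda_{r+1\sim d})/\Delta\le d\mathsf V_0$. Hence

$$\frac{\mathsf K_\delta}\Delta\le\kappa^2\Big(r+\nu_\infty^2d+\log\frac n\delta\Big),\qquad\frac{\mathsf V+\mathsf V_0\lambda_{1\sim r}/\lambda_r}{\Delta}\le3\kappa^2\bar\nu^2r,\qquad\frac{\mathsf V_0}\Delta\le\kappa^2\bar\nu^2.$$

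Under (2) we also have $(\eta_k\mathsf B)^2\le\eta_k\mathsf V_0\lambda_{1\sim r}/\lambda_r$. These inequalities give Table 1 and the spiked rate.

Theorem 1 of [19] takes $\eta\Delta=c_\eta\log n/n$ with $c_\eta\ge1/2$. It assumes $\nu_\infty\gtrsim n^{-C_\nu}$, and that $n^{1-2\varepsilon_0}$ exceeds $Cc_\eta$ times its sample-size entry in Table 1, for some $\varepsilon_0\in[0,1/2)$. These assumptions imply (2), $\delta\ge1/n$ and $\sqrt d/\delta\lesssim n^{1/2-\varepsilon_0+C_\nu/2}$.

Their rate is $\tau_*=\kappa\bar\nu\sqrt{\eta\Delta r\log n}\gtrsim\sqrt r\,n^{-1/2-C_\nu}$. The first term in (4) is $O(\tau_*)$. So is $\mathsf I_k$ once

$$(1-\varepsilon)c_\eta k/n\ge1-\varepsilon_0+3C_\nu/2.$$

The right side is the limit of their burn-in constant $c_\eta^*$.

## Appendix B. Analysis of Oja's algorithm: local dynamics

We work in the eigenbasis of $\Sigma$, so $X_t=(Y_t,Z_t)$. Within step $t$ we drop the index $t$, and expectations and norms of random variables are conditional on the past. A *linear form* is a variable $f=\langle\phi,X_t\rangle$ with predictable $\phi$. Writing $\sigma_f^2=\mathbb Ef^2$, we have

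$$\|f\|_{\psi_2}\le C_\psi\sigma_f,\qquad\|fg\|_{\psi_1}\le C\sigma_f\sigma_g.$$

Let $T=T_{t-1}$ be a tangent matrix and $\widehat Y=Y+T^\top Z$. An Oja step maps $T$ to $(T+\eta Z\widehat Y^\top)(I+\eta Y\widehat Y^\top)^{-1}$. By the Sherman–Morrison formula, this agrees with

$$T_t=T+\gamma(Z-TY)\widehat Y^\top,\qquad\gamma=\frac{\eta}{1+\eta\widehat Y^\top Y}\,\mathbf 1\{\eta\|T^\top Z\|^2\le\tfrac14\},\tag{6}$$

whenever the indicator equals one. We define $T_t$ by (6), from a deterministic $T_0$ with $\|T_0\|\le1$, and set $\tau=\min\{t:\|T_t\|>1\}$. A run is *regular* if it stays in the unit ball and all its indicators equal one. A regular run coincides with Oja's iteration.

Since $\widehat Y^\top Y\ge\frac34\|\widehat Y\|^2-\|T^\top Z\|^2$, the denominator in (6) is at least $\frac34(1+\eta\|\widehat Y\|^2)$ when the indicator equals one. Put $\mathcal N=\|Y\|^2+\|T^\top Z\|^2$. For $t\le\tau$ it follows that

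$$0\le\gamma\le\tfrac43\eta,\quad\gamma\|\widehat Y\|^2\le\tfrac43,\quad|\gamma-\eta|+\gamma^2\|\widehat Y\|^2\le C\eta(1\wedge\eta\mathcal N),\quad\|\mathcal N\|_{L_8}\le C\lambda_{1\sim r}.\tag{7}$$

The last bound is Minkowski's inequality: $\mathcal N$ is a sum of squared linear forms with total variance at most $2\lambda_{1\sim r}$.

**Lemma 6 (One step).** *Let $t\le\tau$ and $\eta\lambda_{1\sim r}\le c$. Let $f,h$ be linear forms, let $F$ be a centered random variable, and let $\xi$ be a random variable with $0\le\xi\le\gamma\|\widehat Y\|^2$. Put*

$$W=\gamma(2fh+\xi f^2)-2\eta F.$$

*For each sufficiently small $c_0>0$ there is $c_0'>0$ such that the following hold for all $\theta>0$ with $\theta\eta(\sigma_{f+h}^2+\|F\|_{\psi_1})\le c_0'$.*

*(a) If $\theta\eta\sigma_f^2\ge c_0$, then $\log\mathbb Ee^{\theta W}\le-c_0'$.*

*(b) If $\theta\eta\sigma_f^2<c_0$, then, with $C$ independent of $c_0$,*

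$$\theta^{-1}\log\mathbb Ee^{\theta W}\le2\eta\,\mathbb Efh+C\eta^2\lambda_{1\sim r}(\sigma_f^2+\sigma_h^2)+C\theta\eta^2\|fh-\mathbb Efh-F\|_{L_4}^2.$$

For the next lemma, fix $k$ and $\varepsilon\in(0,1/2]$. Define $A,A_\perp,P_t,Q_t$ as in (5), but with $\mu=\lambda_r-\varepsilon\Delta$. The choice $\varepsilon=1/2$ gives (5) itself. Put $\varrho=\Delta/\lambda_r$ and $s(u)=\sum_ls_{lr}u_l^2$.

Take $p\ge1$ and $b\ge\lambda_{1\sim r}+p\lambda_r$ with $\eta_1b\le c\varrho$. Let $\alpha=4b/p$, and let $\Pi$ project onto $\{j\le r:\lambda_j\le\alpha\}$. Given $\beta\ge0$, define

$$\chi_t=\mathbf 1\{t\le\tau,\ \|T_{t-1}\|^2>\eta_t\beta\},\qquad L_k'=\sum_{t\le k}\eta_t\chi_tP_t(Z_tZ_t^\top-\Lambda_\perp)T_{t-1}Q_t.$$

**Lemma 7 (Directional bounds).** *Fix $u\in\mathbb R^{d-r}$ and a unit vector $v\in\mathbb R^r$. For each inequality below, the probability that it fails while $\tau\ge k$ is at most $2e^{-p}$. In (ii) and (iii), assume $T_0=0$ and $\varepsilon=1/2$.*

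*(i) $\|T_k^\top u\|^2\le2\|T_0^\top P_0u\|^2+C\eta_ks(u)b/\lambda_r$.*

*(ii) $u^\top(T_k-L_k-L_k')\Pi v\le C\eta_k\sqrt{s(u)(b^2/\Delta+p\beta)}$.*

*(iii) $\|(I-\Pi)T_k^\top u\|^2\le Cp\eta_k\,u^\top\Lambda_\perp u+C\eta_k^2s(u)b^2/\Delta$.*

**Lemma 8 (Localization).** *There is a constant $C_1\ge1$ such that the following holds. Let $p\ge4\lambda_{1\sim r}/\lambda_r$ and $\eta_1(\mathsf V_{\rm c}+p\lambda_r^2/\Delta)\le c$. For each $k$, the probability that*

$$\|T_k\|\le C_1\Big(e^{-(1-\varepsilon)\Delta S_k}\|T_0\|+\sqrt{\eta_k(\mathsf V_{\rm c}+p\mathsf V_0)}\Big)\tag{8}$$

*fails while $\tau\ge k$ is at most $Ce^{-p/4}$. If $\|T_0\|\le1/(2C_1)$, then with probability at least $1-Cne^{-p/4}$ the run is regular and (8) holds for all $k\le n$.*

### B.1 Proof of Lemma 6

(a) Use $2-\xi\ge2/3$ and $2f(f+h)\le f^2/3+3(f+h)^2$ to get

$$W\le-\gamma f^2/3+W',\qquad W'=4\eta(f+h)^2+2\eta|F|.$$

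The Paley–Zygmund inequality bounds $\mathbb P(f^2\ge\sigma_f^2/2)$ below by a constant. By (7) and Markov's inequality, $\mathbb P(\gamma<\eta/2)\le C\eta\lambda_{1\sim r}$. Thus $\theta\gamma f^2\ge c_0/4$ with probability bounded below, and $\mathbb Ee^{-2\theta\gamma f^2/3}\le e^{-cc_0}$.

Also $\mathbb Ee^{2\theta W'}\le e^{Cc_0'}$. Cauchy–Schwarz proves (a) when $c_0'$ is a small multiple of $c_0$.

(b) By (7), $W=2\eta(fh-F)+W''$ with $|W''|\le C\eta(1\wedge\eta\mathcal N)(f^2+h^2)$. Since $\sigma_h\le\sigma_f+\sigma_{f+h}$, we get $\theta\|W-\mathbb EW\|_{\psi_1}\le1/2$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ and Cauchy–Schwarz then give

$$\log\mathbb Ee^{\theta W}\le\theta\,\mathbb EW+\theta^2\|W-\mathbb EW\|_{L_4}^2.$$

Finally, $\|W''\|_{L_4}\le C\eta^2\lambda_{1\sim r}(\sigma_f^2+\sigma_h^2)\le C/\theta$, which yields (b). ∎

### B.2 Proof of Lemma 7

We choose $c_0$ small, then a constant $M$ large, and finally the constant in $\eta_1b\le c\varrho$ small. Set

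$$u_t=P_tu,\qquad w_t=T_t^\top u_t,\qquad R^2=2\|w_0\|^2+M\eta_ks(u)b/\lambda_r.$$

If $R=0$, then $u^\top Z_t=0$ and $T_t^\top u=0$ for all $t$, and the claims are trivial. Otherwise let

$$\bar\tau=k\wedge\tau\wedge\min\{t:\|w_t\|>R\}.$$

All one-step calculations below are for $t\le\bar\tau$.

**Step 1: A common potential for (i) and (ii).** Put

$$\theta=\frac{4p}{R^2},\qquad\zeta=\eta_k\Big(\frac{Mb}\varrho+\frac{\beta p\lambda_r}b\Big).$$

Take $v_t=0$ for (i), and $v_t=R\zeta^{-1/2}Q_t\Pi v$ for (ii). In step $t$, let $w=T^\top u_t$ and introduce the linear forms

$$z=u_t^\top Z,\quad y=w^\top Y,\quad q=Z^\top Tw,\quad y'=v_t^\top Y,\quad q'=Z^\top Tv_t,$$

$$f=z-y,\qquad h=y+q+y'+q'.$$

Then $\sigma_f^2=\sigma_z^2+\sigma_y^2$, $\sigma_q^2\le\lambda_r\|w\|^2\le\sigma_y^2$ and $\sigma_{q'}^2\le\sigma_{y'}^2\le\alpha\|v_t\|^2$. Define

$$F_t=zy'+\chi_t(zq'-\mathbb Ezq'),\qquad\Xi_t=\|w_t\|^2+2\Big(u_t^\top T_tv_t-\sum_{i\le t}\eta_iF_i\Big).$$

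In both cases $\Xi_0\le R^2/2$ and $\Xi_k=\|w_k\|^2+2u^\top(T_k-L_k-L_k')v_k$.

We have $[P_t]_{ll}^2\le e^{-(\lambda_r-\lambda_{r+l})(S_k-S_t)}$. When $\varepsilon=1/2$, also $[Q_t]_{jj}^2\le e^{-(\lambda_j-\lambda_{r+1})(S_k-S_t)}$. Lemma 9 therefore gives the deterministic bounds

$$\eta_t\sigma_z^2\le\eta_ks(u),\quad\eta_t\|v_t\|^2\le\frac{\eta_kR^2}\zeta,\quad\sum_{t\le k}\eta_t^2\sigma_z^2\le\frac{6\eta_ks(u)}{\lambda_r},\quad\sum_{t\le k}\eta_t^2\sigma_{y'}^2\le\frac{6\eta_kR^2}{\zeta\varrho}.\tag{9}$$

**Step 2: The increment.** By definition,

$$w_t=w+\gamma f\widehat Y,\qquad w_{t-1}=(1-\eta\mu)w+\eta T^\top\Lambda_\perp u_t.\tag{10}$$

The last summand has norm at most $\eta\sqrt{\lambda_r}\,\sigma_z\le R/2$, so $\|w\|\le3R$. Expanding the square also gives

$$\|w_{t-1}\|^2\ge\|w\|^2+2\eta(\mathbb Ezq-\mu\|w\|^2).$$

Next, $u_t^\top(A_\perp T+TA)v_t=-\mathbb Ef(y'+q')$. Hence $\Xi_t-\Xi_{t-1}\le W+D$, where $W$ is as in Lemma 6 with $\xi=\gamma\|\widehat Y\|^2$ and $F=F_t$. The term $D$ is predictable and equals

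$$D=2\eta\big(\mu\|w\|^2-\mathbb Ezq-\mathbb Ef(y'+q')\big)-2\eta^2u_t^\top A_\perp TAv_t.$$

Since $\|Av_t\|\le\sqrt\alpha\,\sigma_{y'}$ and $\alpha\ge4\lambda_r$,

$$|u_t^\top A_\perp TAv_t|\le\alpha(\lambda_r\|w\|^2+\sigma_z^2+\sigma_{y'}^2).\tag{11}$$

Let $\Omega=\sigma_z^2+\alpha\|w\|^2+\alpha\|v_t\|^2$. The form $y$ cancels in $f+h$, and $|w^\top\Lambda v_t|\le\alpha\|w\|\|v_t\|$. Therefore

$$\sigma_{f+h}^2+\|F_t\|_{\psi_1}\le C\Omega,\qquad|D|\le C\eta\Omega.$$

By (9),

$$\theta\eta\sigma_z^2\le4/M,\qquad\theta\eta\alpha\|w\|^2\le144\eta b,\qquad\theta\eta\alpha\|v_t\|^2\le16\varrho/M.$$

So $\theta\eta\Omega$ is as small as we wish, and Lemma 6 applies. In its case (a), we obtain $\mathbb Ee^{\theta(W+D)}\le1$.

**Step 3: Case (b).** Put $a=w^\top Aw=\sigma_y^2-\mu\|w\|^2$, so that $a\ge\varepsilon\varrho\sigma_y^2$. By (11) and $\alpha\le4b$,

$$2\eta\,\mathbb Efh+D\le-2\eta a+C\eta^2b(\sigma_f^2+\sigma_{y'}^2).$$

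Up to a predictable term, $fh-F_t$ equals $f(y+q)-y(y'+q')+(1-\chi_t)zq'$. The three contributions to the variance term in Lemma 6 satisfy

$$\theta\eta^2\sigma_f^2\sigma_y^2=\theta\eta^2\sigma_f^2(a+\mu\|w\|^2)\le c_0\eta a+36\eta^2b\sigma_f^2,$$

$$\theta\eta^2\sigma_y^2\sigma_{y'}^2\le\frac{16\eta a}{M\varepsilon},\qquad\theta\eta^2(1-\chi_t)\sigma_z^2\sigma_{q'}^2\le4\eta^2b\sigma_z^2.$$

The last bound uses $(1-\chi_t)\sigma_{q'}^2\le\lambda_r\beta\eta_t\|v_t\|^2\le R^2b/p$. Moreover, $\eta^2b\sigma_y^2\le c\eta a/\varepsilon$.

All these multiples of $\eta a$ are absorbed by $-2\eta a$. In both cases we conclude that

$$\theta^{-1}\log\mathbb Ee^{\theta(\Xi_t-\Xi_{t-1})}\le C\eta_t^2b(\sigma_z^2+\sigma_{y'}^2).$$

By (9), the right sides sum to at most $CR^2/M\le R^2/4$. Thus, unconditionally, $\mathbb Ee^{\theta\Xi_{\bar\tau}}\le e^{3p}$ and $\mathbb P(\Xi_{\bar\tau}>R^2)\le e^{-p}$.

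Take $v_t=0$. Outside an event of probability $e^{-p}$, the condition $\tau\ge k$ then forces $\bar\tau=k$ and $\|w_k\|\le R$. This proves (i). The other choice of $v_t$ now gives $u^\top(T_k-L_k-L_k')\Pi v\le R\sqrt\zeta$ outside a further event of probability $e^{-p}$. This proves (ii).

**Step 4: The large eigenvalues.** Let $\bar w_t=(I-\Pi)w_t$, $\bar w=(I-\Pi)w$, $\bar y=\bar w^\top Y$ and $\bar q=Z^\top T\bar w$. Put

$$\Omega'=u^\top\Lambda_\perp u+\alpha R^2,\qquad\theta_t=\frac{e^{-\alpha(S_k-S_t)/4}}{M\eta_k\Omega'}.$$

Project (10) and use $\theta_{t-1}\ge(1-\eta\alpha/4)\theta_t$ to get

$$\theta_t\|\bar w_t\|^2-\theta_{t-1}\|\bar w_{t-1}\|^2\le\theta_t(W+D).$$

Now $W$ has $f=z-y$, $h=\bar y+\bar q$, $F=0$ and $\xi=\gamma\|(I-\Pi)\widehat Y\|^2$, while

$$D=2\eta(\mu\|\bar w\|^2-\mathbb Ez\bar q)+\tfrac14\eta\alpha\|\bar w_{t-1}\|^2.$$

The form $y-\bar y$ has variance at most $9\alpha R^2$. Hence $\sigma_{f+h}^2\le C\Omega'$ and $\sigma_f^2\le\sigma_{\bar y}^2+C\Omega'$. Also $|D|\le C\eta\Omega'$. Lemma 9 gives $\theta_t\eta_t\Omega'\le1/M$, so Lemma 6 applies. Case (a) again gives $\mathbb Ee^{\theta_t(W+D)}\le1$.

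In case (b), use $\alpha\|\bar w\|^2\le\sigma_{\bar y}^2$, $\mu\le\alpha/4$ and $\|\bar w_{t-1}\|^2\le2\|\bar w\|^2+2\eta^2\lambda_r\sigma_z^2$. These give

$$2\eta\,\mathbb Efh+D\le-\eta\sigma_{\bar y}^2+\eta^2b\Omega'.$$

Since $\sigma_h^2\le2\sigma_{\bar y}^2$, the other terms in Lemma 6(b) total at most $C\eta^2b(\sigma_{\bar y}^2+\Omega')+Cc_0\eta\sigma_{\bar y}^2$. In both cases, therefore,

$$\log\mathbb Ee^{\theta_t(W+D)}\le C\theta_t\eta_t^2b\Omega'.$$

By Lemma 9 these bounds sum to at most $Cb/(M\alpha)\le p$. Consequently,

$$\mathbb P\big(\bar\tau=k,\ \|\bar w_k\|^2>2pM\eta_k\Omega'\big)\le e^{-p}.$$

Substitute the values of $\Omega'$ and $R$, and use $\lambda_r\ge\Delta$. With the control of $\bar\tau$ from Step 3, this proves (iii). ∎

### B.3 Proof of Lemma 8

Use Lemma 7(i) with $b=2p\lambda_r$. Then apply Lemma 10 to $T_k\mathbf 1\{\tau\ge k\}$, with $N=p/4\ge r$ and

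$$\Gamma=2N^{-1}P_0T_0T_0^\top P_0+C\eta_k\operatorname{diag}(s_{lr}).$$

The first summand has rank at most $r$, and $\|P_0\|\le e^{-(1-\varepsilon)\Delta S_k}$. This gives (8).

If $\|T_0\|\le1/(2C_1)$, the right side of (8) is at most one. A union bound then gives $\tau>n$ and (8) for all $k\le n$.

For $t\le\tau$, the vector $T^\top Z\in\mathbb R^r$ has $\psi_2$-norm at most $C_\psi\sqrt{\lambda_r}$. A union bound over a $1/2$-net gives $\mathbb P(\|T^\top Z\|^2>Cp\lambda_r)\le e^{-p}$. Since $\eta_1p\lambda_r\le c$, regularity follows from another union bound over $t$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 1

We use Propositions 3 and 4, proved below, with $\delta/3$ in place of $\delta$. Set

$$x=\log(C/\delta),\qquad p_0=\eta_k\lambda_{1\sim r}^2/\Delta,\qquad p=4(r+p_0+x),\qquad b=\lambda_{1\sim r}+p\lambda_r.$$

Condition (2) gives $p_0\le\lambda_{1\sim r}/\lambda_r$. Hence $\eta_1b\lambda_r/\Delta\lesssim\eta_1\mathsf K_\delta$, and Proposition 4 applies.

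Since $\eta_kr^2\lambda_r^2/\Delta\le p_0$ and $\eta_k(p_0+x)\lambda_r^2/\Delta\le1$, we have

$$\eta_kb^2/\Delta\le2p_0+2\eta_kp^2\lambda_r^2/\Delta\lesssim p_0+x\le p.$$

Also $\eta_k(\mathsf V_{\rm c}+p\mathsf V_0)\le1$ and $pe^{-p/2}\le1$. Therefore $\mathsf R\lesssim\eta_k(\mathsf V_{\rm c}+(p_0+x)\mathsf V_0)$.

The inequality $s_{lj}\ge\lambda_{r+l}$ gives $\lambda_{r+1\sim d}+r\lambda_{r+1}\le\mathsf V$ and $\lambda_{r+1}\le\mathsf V_0$. Combining the three bounds of Proposition 4,

$$\|\mathcal T_k^\circ\|^2\lesssim\eta_k\big(\mathsf V+(p_0+x)\mathsf V_0\big)=\eta_k(\mathsf V+x\mathsf V_0)+(\eta_k\mathsf B)^2.$$

Proposition 3 and (1) prove (3).

For (4), use Lemma 8 with $p=4(\lambda_{1\sim r}/\lambda_r+\log(Cn/\delta))$. Together with Proposition 3, it bounds $\|\mathcal T_k\|$ by a constant times the right side of (4). If this bound exceeds $1/(2C_1)$, then (4) is trivial. Otherwise, condition on the past and apply Lemma 8 to the run restarted from $\mathcal T_k$. ∎

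### C.2 Proof of Corollary 2

The sample-size condition gives (2). Moreover $\eta_t/\eta_{t+1}\le1+\Delta\eta_t/4\le2$, so $\eta_t/\eta_{t+1}\le1+\Delta\eta_{t+1}/2$ and Assumption 2 holds.

We have $\eta_n\le8/(n\Delta)$ and $\Delta S_n\ge2\mathsf L$. With $\varepsilon=1/2$,

$$\mathsf I_n\le\frac{\lambda_{r+1}}{n\lambda_r}\le\sqrt{\frac{\mathsf V_0}{n\Delta}}.$$

Now apply (3). ∎

### C.3 Proof of Proposition 3

We prove the bound with exponent $1-2\varepsilon$. Halving $\varepsilon$ gives the statement.

**The flow map.** Let $\Psi$ be the ordered product of the matrices $I+\eta_tX_tX_t^\top$ over a time interval. In block form, it acts on tangent matrices by

$$\Phi(T)=(\Psi_{21}+\Psi_{22}T)(\Psi_{11}+\Psi_{12}T)^{-1}.$$

Put $\mathcal C=\Psi_{11}+\Psi_{12}T$ and $\mathcal D=\Psi_{22}-\Phi(T)\Psi_{12}$. Direct subtraction gives

$$\Phi(T+E)-\Phi(T)=\mathcal DE(\mathcal C+\Psi_{12}E)^{-1}.\tag{12}$$

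The derivative of $\Phi$ at $T$ is thus $E\mapsto\mathcal DE\mathcal C^{-1}$, and it does not increase rank. For rank-one $E$, the Sherman–Morrison formula and the matrix determinant lemma give a scalar $\phi$ such that

$$\Phi(T+aE)-\Phi(T)=\frac{a\,\mathcal DE\mathcal C^{-1}}{1+a\phi},\qquad1+a\phi=\frac{\det(\mathcal C+a\Psi_{12}E)}{\det\mathcal C}.$$

Along a regular run, $\det\mathcal C=\prod_t(1+\eta_t\widehat Y_t^\top Y_t)>0$. Suppose $a>0$ and the runs from $T$ and $T\pm aE$ are all regular. Then both numbers $1\pm a\phi$ are positive, so one of them lies in $(0,1]$. Hence

$$\|\mathcal DE\mathcal C^{-1}\|\le a^{-1}\max_\pm\|\Phi(T\pm aE)-\Phi(T)\|.\tag{13}$$

**Contraction of the derivative.** Set

$$a=\frac1{4C_1},\quad\ell=\frac{\log(1/a)}\varepsilon,\quad p=\frac{16\lambda_{1\sim r}}{\lambda_r}+4\log\frac{Cn}\delta,\quad\rho=C_1\sqrt{\eta_1(\mathsf V_{\rm c}+p\mathsf V_0)}.$$

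By (2), we may assume $\rho\le a\wedge\frac14e^{-\ell-1}$. By Lemma 8, the reference run is regular and stays within radius $\rho$, except with probability $Cne^{-p/4}$.

Split $\{1,\dots,k\}$ into consecutive windows. Choose them so that the length $\ell'=\Delta\sum_{t\in\text{window}}\eta_t$ lies in $[\ell,\ell+1]$, except that the last may be shorter. Fix a rank-one matrix $E_0$, and propagate it by the derivative along the reference run.

At the start of a window, the current state $T$ and the propagated matrix $E$ are determined by the past. If $E\neq0$, apply Lemma 8 conditionally to the two starting points $T\pm aE/\|E\|$. Their norms are at most $2a=1/(2C_1)$. Except with probability $Ce^{-p/4}$ times the number of steps in the window, both runs are regular and end within distance

$$\tfrac12e^{-(1-\varepsilon)\ell'}+2\rho\le e^{-(1-\varepsilon)\ell'}$$

of the reference run. By (13), the window multiplies $\|E\|$ by at most $a^{-1}e^{-(1-\varepsilon)\ell'}$. For $\ell'\ge\ell$, this factor is at most $e^{-(1-2\varepsilon)\ell'}$.

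From now on, $\Psi,\mathcal C,\mathcal D$ refer to the whole interval and to $T=0$. By the chain rule, with probability at least $1-Cne^{-p/4}$,

$$\|\mathcal DE_0\mathcal C^{-1}\|\le a^{-1}e^{-(1-2\varepsilon)\Delta S_k}\|E_0\|.\tag{14}$$

**Haar initialization.** Write $\mathcal T_0=G_2G_1^{-1}$, with independent standard Gaussian matrices $G_1\in\mathbb R^{r\times r}$ and $G_2\in\mathbb R^{(d-r)\times r}$. Condition on $G_2$. Apply (14) to $E_0=G_2gh^\top$, where $g$ and $h$ range over a $1/2$-net of the unit sphere of $\mathbb R^r$. There are at most $25^r\le e^{4r}$ pairs. Thus, with probability at least $1-\delta/2$,

$$\|\mathcal DG_2\|\,\|\mathcal C^{-1}\|\le4a^{-1}e^{-(1-2\varepsilon)\Delta S_k}\|G_2\|.$$

By (12),

$$\mathcal T_k-\mathcal T_k^\circ=\mathcal DG_2\,(G_1+\mathcal C^{-1}\Psi_{12}G_2)^{-1}\,\mathcal C^{-1}.$$

Condition on $G_2$ and the data, and apply Lemma 11(ii) to $G_1$. Since $\mathbb E\|G_2\|\le2\sqrt d$, we obtain

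$$\|G_2\|\,\|(G_1+\mathcal C^{-1}\Psi_{12}G_2)^{-1}\|\le C\sqrt{rd}/\delta$$

except with probability $\delta/2$. The last three displays prove the claim. ∎

### C.4 Proof of Proposition 4

(i) Take $T_0=0$, $\varepsilon=1/2$ and $\beta=C(\mathsf V_{\rm c}+\mathsf V_0b/\lambda_r)$. Then $\beta\lesssim\mathsf V_{\rm c}+b^2/(p\Delta)$.

Apply Lemma 8 at time $t-1$ with parameter $4b/\lambda_r\ge4p$. Since $\eta_{t-1}\le2\eta_t$, it gives $\mathbb P(\chi_t=1)\le Ce^{-p}$. Martingale orthogonality and Lemma 9 yield

$$\mathbb E\|L_k'\|_{\rm F}^2\le Ce^{-p}r\lambda_r\sum_{t\le k}\eta_t^2\operatorname{tr}(P_t^2\Lambda_\perp)\le Ce^{-3p/4}\eta_k\mathsf V_{\rm c}.$$

So $\|L_k'\|^2\le e^{-p/2}\eta_k\mathsf V_{\rm c}$ except with probability $Ce^{-p/4}$.

Next combine Lemma 7(ii) and (iii) with Lemma 10, taking $N=p/4$. The respective matrices $\Gamma$ are

$$C\eta_k^2\Big(\frac{b^2}{p\Delta}+\beta\Big)\operatorname{diag}(s_{lr})\qquad\text{and}\qquad C\eta_k\Lambda_\perp+\frac{C\eta_k^2b^2}{p\Delta}\operatorname{diag}(s_{lr}).$$

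This gives both bounds for $T_k$ on $\{\tau\ge k\}$. By (2) and Lemma 8, the run is regular with probability at least $1-\delta$, and then $T_k=\mathcal T_k^\circ$.

(ii) For $v$ supported on $J$, put $s(u,v)=\sum_{l,j}s_{lj}u_l^2v_j^2$. The variable $u^\top L_kv$ is a sum of independent centered terms. Let $K_t$ be their $\psi_1$-norms. We have

$$[P_t]_{ll}^2[Q_t]_{jj}^2\le e^{-2(\lambda_j-\lambda_{r+l})(S_k-S_t)}.$$

Lemma 9 and $\lambda_{r+l}\le s_{lj}$ therefore give

$$\sum_tK_t^2\lesssim\eta_ks(u,v),\qquad\max_tK_t^2\lesssim\eta_k^2(b/p)\,s(u,v).$$

Since $\eta_kb\le c$, Lemma 11(i) shows that for $1\le N\le2p$,

$$\mathbb P\big\{u^\top L_kv>C\sqrt{N\eta_ks(u,v)}\big\}\le e^{-4N}.\tag{15}$$

Number the columns backwards, by $i=r+1-j$. Put $a_l=s_{lr}$ and $a_i'=s_{1,r+1-i}$, extended by zeros. Both sequences are nonincreasing, and $s_{lj}\le a_l\wedge a_i'$.

Let $N_m=2^m\lceil x\rceil$, and let $m_*\ge0$ be the first index with $N_{m_*}\ge r$. Then $N_{m_*}\le2p$. Partition $L_k\Pi$ as in the table below, where $1\le m\le m_*$. Apply (15) and Lemma 10 to each nonempty block.

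| Block | $N$ | $\Gamma/(C\eta_k)$ | Squared norm, up to $C\eta_k$ |
|---|---|---|---|
| $l\le N_0,\ i\le N_0$ | $N_0$ | $\mathsf V_0I$ | $x\mathsf V_0$ |
| $N_{m-1}<l\le N_m,\ i\le N_m$ | $N_m$ | $a_{N_{m-1}}I$ | $N_{m-1}a_{N_{m-1}}$ |
| $l\le N_{m-1}<i\le N_m$ | $N_m$ | $a'_{N_{m-1}}I$ | $N_{m-1}a'_{N_{m-1}}$ |
| $l>N_{m_*}$ | $N_{m_*}$ | $\operatorname{diag}(a_l)$ | $\mathsf V_{\rm c}$ |

Blocks of the second kind have disjoint rows, and blocks of the third kind have disjoint columns. Within either family, the squared norm of the sum is at most the sum of the squared norms. By monotonicity,

$$\sum_{m\ge0}N_m(a_{N_m}+a'_{N_m})\le2\mathsf V.$$

The total failure probability is at most $C\sum_me^{-N_m}\le Ce^{-x}$. ∎

### C.5 Proof of Theorem 5

Let $\xi_1,\dots,\xi_d$ be independent symmetric signs. In the eigenbasis of $\Sigma$, set

$$\widetilde X_j=\xi_j\sqrt{1-\xi_r\xi_{r+1}}\quad(j<r),\qquad\widetilde X_j=\xi_j\quad(j\ge r).$$

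This vector is centered and isotropic. Hoeffding's inequality, applied to each of the two groups of coordinates, gives an absolute bound on its $\psi_2$-norm. Like a Gaussian vector, it satisfies $\mathbb E\widetilde X_j^2\widetilde X_{r+l}^2=1$ for $j\le r$.

The hypotheses imply $n\eta\Delta\ge1$ and $\sqrt{\eta\mathsf V}+\eta\mathsf B\le1$. We choose absolute constants in this order: $M$ large, then $c_3$, $\delta$ and $c_2$ small. Condition (2) holds because $\mathsf K_\delta\le\mathsf K_{1/e}\log(1/\delta)$.

Proposition 3 with $\varepsilon=1/2$ gives $\|\mathcal T_n-\mathcal T_n^\circ\|\le Cc_2\sqrt{\eta\mathsf V}/\delta$ except with probability $\delta$. By (1), it suffices to prove the lower bound for $\|\mathcal T_n^\circ\|$, with constants that do not deteriorate as $\delta$ and $c_2$ decrease.

**Case 1: $\eta\mathsf B^2\le c_3\mathsf V$.** This argument also covers Gaussian data. With $p_0=\eta\lambda_{1\sim r}^2/\Delta$, the case assumption reads $p_0\mathsf V_0\le c_3\mathsf V$.

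In Proposition 4, take $b=2M\lambda_{1\sim r}$. Take $p=Mr$ if $\mathsf V_{\rm r}\ge\mathsf V_{\rm c}$, and $p=M\lambda_{1\sim r}/\lambda_r$ otherwise. In the first situation $\mathsf V\le2r\mathsf V_0$, so $p_0/p\le2c_3$. In the second, $p_0/p\le c_2$. In both, $\eta p\mathsf V_0\le Mc_2$. Expanding $\mathsf R$ gives

$$\mathsf R\le C\big(M^2(c_2+c_3)+e^{-M/4}\big)\eta\mathsf V.$$

In the first situation, $J$ contains the $\lceil r/2\rceil$ largest indices, and we let $g$ be the first row of $L_n\Pi$. In the second, $r\in J$, and we let $g$ be its last column. Summing a geometric series gives $\mathbb E[L_n]_{lj}^2\ge c\eta s_{lj}$. In either situation, $\mathbb E\|g\|^2\ge c\eta\mathsf V$.

The vector $g$ is a sum of independent centered vectors $g_t$. Minkowski's inequality gives $\mathbb E\|g_t\|^4\le C(\mathbb E\|g_t\|^2)^2$. Therefore

$$\mathbb E\|g\|^4\le\sum_t\mathbb E\|g_t\|^4+3(\mathbb E\|g\|^2)^2\le C(\mathbb E\|g\|^2)^2.$$

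By the Paley–Zygmund inequality, $\|L_n\Pi\|\ge c\sqrt{\eta\mathsf V}$ with probability at least $c$. This constant does not depend on $M$. Proposition 4(i) transfers the bound to $\mathcal T_n^\circ$. Since $\eta\mathsf B\le\sqrt{\eta\mathsf V}$ here, the case is complete.

**Case 2: $\eta\mathsf B^2>c_3\mathsf V$.** If $r=1$, then $\eta\mathsf B^2\le c_2\mathsf V$. So $r\ge2$ in this case.

Run (6) from $T_0=0$. Let $w_t$ be the first row of $T_t$ and $a_t=[T_t]_{1r}$. In a step $t\le\tau$, put

$$z=[Z]_1,\qquad y=w_{t-1}^\top Y,\qquad y'=[Y]_r,\qquad q'=[T^\top Z]_r.$$

Then $a_t=a_{t-1}+\gamma(z-y)(y'+q')$, and $\mathbb E(z-y)(y'+q')=-\Delta a_{t-1}$.

Let $\gamma^\circ=\eta/(1+\eta\|Y\|^2)$. For our distribution, $\|Y\|^2=\lambda_r+(1-\xi_r\xi_{r+1})\lambda_{1\sim r-1}$. Since $2\lambda_{1\sim r-1}\ge\lambda_{1\sim r}$,

$$m:=\mathbb E\gamma^\circ zy'=\frac{\eta\sqrt{\lambda_r\lambda_{r+1}}}2\Big(\frac1{1+\eta\lambda_r}-\frac1{1+\eta\lambda_r+2\eta\lambda_{1\sim r-1}}\Big)\ge\frac{\eta^2\Delta\mathsf B}4.$$

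We can write $\mathbb Ea_t=(1-\eta\Delta)a_{t-1}+m+\rho_t$, where

$$\rho_t=\mathbb E(\gamma-\gamma^\circ)zy'+\mathbb E(\gamma-\eta)\big(zq'-y(y'+q')\big).$$

Note that $|\gamma-\gamma^\circ|\le C\eta^2\|T^\top Z\|(\|Y\|+\|T^\top Z\|)$. Together with (7), this gives

$$|\rho_t|\le C\eta^2\Delta\mathsf B\big(\|T_{t-1}\|+\sigma_y/\sqrt{\lambda_{r+1}}\big).\tag{16}$$

To control $\sigma_y$, expand $\|w_t\|^2$ and use (7):

$$\mathbb E\|w_t\|^2\le\|w_{t-1}\|^2-2\eta(\sigma_y^2-\lambda_{r+1}\|w_{t-1}\|^2)+C\eta^2\lambda_{1\sim r}(\lambda_{r+1}+\sigma_y^2).$$

The first bracket is at least $\max(\Delta\|w_{t-1}\|^2,\varrho\sigma_y^2)$. Hence

$$\mathbb E\|w_t\|^2\le(1-\eta\Delta)\|w_{t-1}\|^2-\tfrac12\eta\varrho\sigma_y^2+C\eta^2\lambda_{1\sim r}\lambda_{r+1}.$$

Let $\pi_t=(1-\eta\Delta)^{n-t}$, so that $\eta\Delta\sum_{t\le n}\pi_t\in[1/2,1]$. Multiply the last inequality by $\pi_t\mathbf 1\{t\le\tau\}$, take full expectations and telescope. This yields

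$$\eta\Delta\,\mathbb E\sum_{t\le n\wedge\tau}\pi_t\sigma_y^2\le Cc_2\lambda_{r+1}.\tag{17}$$

On a regular run,

$$a_n=m\sum_{t\le n}\pi_t+\sum_{t\le n\wedge\tau}\pi_t\rho_t+H,$$

where $H$ is the sum over $t\le n\wedge\tau$ of the conditionally centered increments of $a_t$, weighted by $\pi_t$. We treat the three terms in turn.

- The first term is at least $\eta\mathsf B/8$.
- Lemma 8 gives regularity and $\max_t\|T_t\|\le C\sqrt{\eta\mathsf K_\delta}$ except with probability $\delta$. By (16), (17), Cauchy–Schwarz and Markov's inequality, the second term has absolute value at most $\eta\mathsf B/32$ except with probability $\delta+C\sqrt{c_2}$.
- The variable $H$ is centered, and (17) gives $\mathbb EH^2\le C\eta\mathsf V_0\le C(\eta\mathsf B)^2/c_3$. Cantelli's inequality yields $\mathbb P(H\ge-\eta\mathsf B/16)\ge cc_3$.

Thus $\|\mathcal T_n^\circ\|\ge a_n\ge\eta\mathsf B/32$ with probability at least $cc_3/2$. Since $\eta\mathsf B\ge\sqrt{c_3\eta\mathsf V}$ in this case, the theorem follows. ∎

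## Appendix D. Technical lemmas

**Lemma 9 (Step-size sums).** *Under Assumption 2, for $1\le t\le k$ and $\Delta\le g\le2/\eta_1$,*

$$\eta_t\le\eta_ke^{\Delta(S_k-S_t)/2},\qquad\sum_{t\le k}\eta_t^2e^{-g(S_k-S_t)}\le6\eta_k/g.$$

*Proof.* Iterating Assumption 2 gives the first bound. The sum is then at most

$$\eta_k\sum_{t\le k}\eta_te^{-g(S_k-S_t)/2}\le e\,\eta_k\int_0^\infty e^{-gx/2}\,dx\le6\eta_k/g.\qquad∎$$

**Lemma 10 (From directions to the operator norm).** *Let $H$ be a random matrix with at most $N$ columns, where $N\ge1$, and let $\Gamma\succeq0$ be deterministic. Suppose that for all $u$ and all unit $v$,*

$$\mathbb P\big\{u^\top Hv>\sqrt{N\,u^\top\Gamma u}\big\}\le2e^{-4N}.$$

*Then $\mathbb P\{\|H\|^2>32(\operatorname{tr}\Gamma+N\|\Gamma\|)\}\le Ce^{-N}$.*

*Proof.* A $1/2$-net for $v$ has at most $5^N\le e^{2N}$ points. Hence, for an independent standard Gaussian vector $g$,

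$$\mathbb P\{\|H^\top g\|^2>4N\,g^\top\Gamma g\}\le2e^{-2N}.\tag{18}$$

Condition on $H$, and let $\hat u$ be a leading left singular vector. Write $g=g_1\hat u+g'$ with $g'\perp\hat u$. The events

$$\{\sqrt N\le g_1\le\sqrt N+1\}\qquad\text{and}\qquad\{g'^\top\Gamma g'\le2\operatorname{tr}\Gamma\}$$

are independent, with probabilities at least $ce^{-N}$ and $1/2$. On their intersection,

$$\|H^\top g\|^2\ge N\|H\|^2,\qquad g^\top\Gamma g\le8N\|\Gamma\|+4\operatorname{tr}\Gamma.$$

So whenever $\|H\|^2>32(\operatorname{tr}\Gamma+N\|\Gamma\|)$, the event in (18) has conditional probability at least $ce^{-N}$. Comparing with (18) proves the claim. ∎

**Lemma 11 (Cited inequalities).**

*(i) (Bernstein's inequality [18, Theorem 2.8.1].) If the variables $W_t$ are independent and centered, with $\|W_t\|_{\psi_1}\le K_t$, then for $x\ge1$,*

$$\mathbb P\Big\{\sum_tW_t>C\Big(\sqrt{x\textstyle\sum_tK_t^2}+x\max_tK_t\Big)\Big\}\le e^{-x}.$$

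*(ii) (Sankar, Spielman and Teng [16, Theorem 3.3].) If $G$ is an $r\times r$ standard Gaussian matrix and $H$ is any deterministic $r\times r$ matrix, then for $x>0$,*

$$\mathbb P\{\|(G+H)^{-1}\|\ge x\}\le2.35\sqrt r/x.$$
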